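# Trade-off cuts and local region search with the optimal worst-case interaction rate for nonconvex multiobjective optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an interactive local region search method for problems with $k\ge2$ continuous objectives and an arbitrary compact decision space. In each interaction the decision maker (DM) sees one efficient solution, states marginal rates of substitution and makes one comparison. Let the objectives be scaled to $[0,1]$, and let the utility function be increasing, quasiconcave and $L$-Lipschitz in the maximum norm on a surrounding box. Then $t$ interactions yield a solution whose utility is within $CLt^{-2/(k-1)}$ of the global maximum, where $C$ is an absolute constant. In the worst case no procedure does better by more than an absolute factor, even if it is randomised and observes utility values. Matching bounds are also proven for utility functions that depart from quasiconcavity by a prescribed curvature. For quasiconcave utility functions and convex problems, the number of interactions is logarithmic in the accuracy. The bounds count interactions and assume that the scalar auxiliary problems are solved globally.

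*Keywords:* Multiobjective optimisation; Interactive methods; Marginal rates of substitution; Global convergence; Information complexity

## 1. Introduction

Planning and design problems usually involve several conflicting objectives, and their efficient frontiers may be nonconvex or disconnected. The DM can seldom write down a utility function but can often state local trade-offs. Interactive methods have used such information since the work of Geoffrion et al. [4]. As the DM's effort is limited, it matters both where a method converges and how many questions it asks.

Yang [15] combined marginal rates of substitution with gradient projection and an auxiliary problem posed on a local region of the objective space. The approach was developed further in [8,16]. Its main result [15, Theorem 5 and Corollary 3] concerns a continuously differentiable, strictly increasing utility function and a possibly nonconvex decision space. It asserts that the iterates are efficient, have nondecreasing utility and converge to a stationary solution. No rate is proven for nonlinear problems, and a stationary solution may be the worst efficient solution. Moreover, the convergence assertion fails as stated, since the algorithm can cycle (Section 5).

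Other methods use quasiconcavity to discard solutions, by trade-off cuts [10] or convex cones [6]. The closest is that of Loganathan and Sherali [7]. Its iterates are efficient, its accumulation points are best compromise solutions, and it extends to nonconvex problems. We know of no rate for it in that setting. Scheinberg and Xiong [14] obtain rates from normal directions to preference level sets, for convex feasible sets. Basu and Oertel [1] minimise a convex function over an arbitrary closed set by querying centerpoints. Their general bound depends on the Helly number of the set and gives no guarantee on a curved surface such as a sphere [1, Remark 9]. On an arbitrary frontier, enumerating an approximate efficient set [12] gives an error of order $t^{-1/(k-1)}$. Linear models on a grid improve this exponent, but need a bound on the curvature of the utility function.

The present paper determines the best possible worst-case rate. A parameter $\kappa\ge0$ measures departure from quasiconcavity. It is zero for quasiconcave utility functions and finite for all those with a positive Lipschitz gradient. For increasing $L$-Lipschitz utility functions with parameter $\kappa$, the least global error that $t$ interactions can guarantee on all compact problems is

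$$L\min\{(1+\kappa)\,t^{-2/(k-1)},\ t^{-1/(k-1)}\},$$

up to factors independent of $k$, $\kappa$ and $t$. The method attaining it keeps Yang's auxiliary problem and asks only questions of the kinds used there, but replaces gradient projection by cuts. The main new step is Lemma 4. It shows that a bound on the number of solutions unable to eliminate one another halves whenever the search is refined, so that no logarithmic factor arises.

The auxiliary problem and the cuts are described first. The algorithm and its convergence analysis follow. Optimality is then examined, both in the worst case and for individual problems. Two small examples close the paper.

## 2. The auxiliary problem and trade-off cuts

### 2.1. The auxiliary problem for local region search

Consider the problem

$$\max\ F(X)=[f_1(X)\cdots f_k(X)]^{\mathrm T}\quad\text{s.t.}\quad X\in\Omega, \tag{1}$$

where $k\ge2$, $\Omega$ is nonempty and compact, and $F$ is continuous. The objectives are scaled so that $Z=F(\Omega)\subseteq[0,1]^k$. Solutions are identified with their objective vectors. Write $d=k-1$ and $\mathbf 1=[1\cdots1]^{\mathrm T}$.

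The utility function $u$ is defined on $Q=[-1,1]^k$. Throughout, it is nondecreasing in each argument and satisfies $|u(v)-u(w)|\le L|v-w|_\infty$. Any continuously differentiable function on $Q$ with positive partial derivatives qualifies for some $L$. The *error* of $z\in Z$ is $u^*-u(z)$, where $u^*=\max_Zu$. It never exceeds $L$.

Given lower levels $\ell_i$ and weights $\omega_i>0$, the auxiliary problem of [15] is

$$\max\ \sum_{i=1}^k\omega_iy_i\quad\text{s.t.}\quad f_i(X)\ge\ell_i+y_i,\quad y_i\ge0\ \ (i=1,\dots,k),\quad X\in\Omega. \tag{2}$$

We use it in a standard grid construction (cf. [12]).

**Lemma 1.** *Let $0<\varepsilon\le1$. By solving at most $(2/\varepsilon)^d$ problems (2) one obtains a set $S$ of at most $(2/\varepsilon)^d$ efficient solutions such that each $w\in Z$ satisfies $w\le z+\varepsilon\mathbf 1$ for some $z\in S$.*

**Proof.** Take $\omega_1=\dots=\omega_d=\varepsilon/d$, $\omega_k=1$ and $\ell_k=0$. Let $\ell_1,\dots,\ell_d$ range over the multiples of $\varepsilon$ in $[0,1]$, and keep one optimal solution $z$ of each feasible problem. It maximises $\omega^{\mathrm T}w$ over $\{w\in Z:w\ge\ell\}$. Any attainable vector dominating $z$ would lie in that set, so $z$ is efficient.

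Given $w\in Z$, choose $\ell$ by rounding $w_1,\dots,w_d$ down. The corresponding $z$ has $z_i\ge w_i-\varepsilon$ for $i\le d$. The inequality $\omega^{\mathrm T}z\ge\omega^{\mathrm T}w$ gives $z_k\ge w_k-\varepsilon$. □

### 2.2. Trade-off vectors and cuts

Let $\Lambda=\{\sigma\in\mathbb R^k:\sigma\ge0,\ \sum_i\sigma_i=1\}$. In an *interaction* at an efficient solution $z$, the DM reports a trade-off vector $\sigma(z)\in\Lambda$. The DM also compares $z$ with the *incumbent*, the best solution presented so far, and the better one is retained. For smooth $u$ we take $\sigma(z)=\nabla u(z)/|\nabla u(z)|_1$, which is determined by the marginal rates of substitution. Utility values are not observed.

With $f_k$ as the reference objective, put $\tilde z=(z_1-z_k,\dots,z_d-z_k)$. Thus $\tilde z\in[-1,1]^d$ for $z\in Z$. On $\mathbb R^d$ define

$$\langle a,b\rangle=\frac1d\sum_ia_ib_i,\qquad\|a\|=\langle a,a\rangle^{1/2},\qquad D=\Big\{a:\frac1d\sum_i|a_i|\le1\Big\}.$$

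Then, for ordinary Lebesgue volume,

$$[-1,1]^d\subseteq\{a:\|a\|\le1\}\subseteq D,\qquad\operatorname{vol}D=(2d)^d/d!\le(2e)^d. \tag{3}$$

For $\kappa\ge0$, the *cut* made at $z$ by $\sigma\in\Lambda$ is the function

$$c(z,\sigma;w)=\sigma^{\mathrm T}(w-z)+\kappa\|\tilde w-\tilde z\|^2. \tag{4}$$

For $\kappa=0$ this is the trade-off cut of [7,10]. Quadratic corrections are familiar in global optimisation [2]. The DM belongs to the class $U(\kappa,L)$ if, in addition to the assumptions on $u$ above,

$$u(w)-u(z)\le L\max\{0,\ c(z,\sigma(z);w)\}\quad\text{for all efficient }z,w. \tag{5}$$

These classes grow with $\kappa$.

**Lemma 2.** *(i) Suppose $\sigma(z)^{\mathrm T}(v-z)\ge0$ whenever $z$ is efficient, $v\in Q$ and $u(v)>u(z)$. Then the DM belongs to $U(0,L)$. This covers differentiable quasiconcave functions with positive gradient, and nonsmooth quasiconcave functions when $\sigma(z)$ is a supporting normal of the upper level set.*

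*(ii) Suppose $\nabla u>0$ and $|\nabla u(v)-\nabla u(w)|_1\le K|v-w|_\infty$ on $Q$. Then the DM belongs to $U(2dK/\mu,L)$, where $\mu=\min_Q|\nabla u|_1$.*

**Proof.** (i) Let $u(v)>u(z)$. For small $\theta>0$, the point $(1-\theta)v-\theta\mathbf 1\in Q$ also has utility above $u(z)$. Hence $(1-\theta)\sigma(z)^{\mathrm T}(v-z)\ge\theta$, so the assumed inequality is strict.

Now put $s=\max\{0,\sigma(z)^{\mathrm T}(w-z)\}\le1$. The point $v=w-s\mathbf 1\in Q$ has $\sigma(z)^{\mathrm T}(v-z)\le0$. Therefore $u(v)\le u(z)$ and $u(w)\le u(z)+Ls$.

(ii) Since $z$ and $w$ are efficient, the largest component of $w-z$ is nonnegative and the smallest is nonpositive. Thus $|w-z|_\infty\le2|\tilde w-\tilde z|_\infty\le2\sqrt d\,\|\tilde w-\tilde z\|$. Taylor's inequality gives

$$u(w)-u(z)\le\nabla u(z)^{\mathrm T}(w-z)+2dK\|\tilde w-\tilde z\|^2\le|\nabla u(z)|_1\,c(z,\sigma(z);w),$$

and $|\nabla u(z)|_1\le L$. □

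## 3. Cut-based local region search algorithm

### 3.1. The search scheme

Fix $\varepsilon\in(0,1]$, $\kappa\ge0$ and the set $S$ of Lemma 1. Given a nonempty list $R\subseteq S$ and a tolerance $\tau>0$, the *depth* of $z\in S$ is

$$\min_{\sigma\in\Lambda}\ \big|\{w\in R:c(z,\sigma;w)\le\tau\}\big|.$$

An *$(R,\tau)$-centre* is a member of $S$ of greatest depth. This is a centerpoint in the sense of [1], with a tolerance added. Its depth is at least one, because $c(z,\sigma;z)=0$.

A set $I\subseteq S$ is *$\tau$-independent* if there are vectors $\sigma_z\in\Lambda$, $z\in I$, such that $c(z,\sigma_z;z')>\tau$ for all distinct $z,z'\in I$.

**Lemma 3.** *(i) If every $\tau$-independent subset of $R$ has at most $a$ members, then an $(R,\tau)$-centre has depth at least $|R|/(2a)$.*

*(ii) Let $h>0$. Suppose each step removes at least $\max\{1,n/h\}$ members from a list of current size $n$. Then a list of size $n_0$ lasts at most $h(1+\ln^+(n_0/h))$ steps, where $\ln^+=\max\{0,\ln\}$.*

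**Proof.** (i) We use the usual greedy argument for independent sets. Let $b$ be the greatest depth. For each $z\in R$ choose $\sigma_z$ attaining its depth, and draw an arc from $z$ to every other $w\in R$ with $c(z,\sigma_z;w)\le\tau$. Out-degrees are at most $b-1$, so every nonempty induced subgraph has a vertex with at most $2b-2$ neighbours. Select such a vertex, delete it and its neighbours, and repeat. The selected set is $\tau$-independent and has at least $|R|/(2b-1)$ members. Hence $b\ge|R|/(2a)$.

(ii) Each step reduces $\Phi(n)=\int_0^n\min\{1,h/s\}\,ds$ by at least $\max\{1,n/h\}\min\{1,h/n\}=1$. Also $\Phi(n_0)\le h(1+\ln^+(n_0/h))$. □

For $w\in S$, let $g(w)$ be the least value at $w$ of the cuts made so far, and put

$$P=\{w\in S:g(w)>2\varepsilon\},\qquad\lambda=1+2\kappa.$$

Both $g$ and $P$ are updated after every interaction. The algorithm stops and returns the incumbent as soon as $P$ is empty.

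*Step 1.* Construct $S$, interact at any member of it, and let $\tau=\lambda$.

*Step 2.* Begin a new *phase* with $j=0$.

*Step 3.* Let $A_j=\{w\in S:g(w)>3\tau\}$. If $A_j$ is empty, replace $\tau$ by $3\tau/4$ and go to Step 2. Otherwise begin *stage* $j$. Put $r_j=2^{-j}\sqrt{\tau/\lambda}$, and choose an inclusion-maximal $R\subseteq A_j$ such that $\|\tilde w-\tilde w'\|>r_j$ for all distinct $w,w'\in R$.

*Step 4.* Interact at an $(R,\tau)$-centre. Delete from $R$ every $w$ with $g(w)\le\tau$.

*Step 5.* Interact at a $(P,2\varepsilon)$-centre.

*Step 6.* If $R$ is nonempty, go to Step 4. Otherwise increase $j$ by one and go to Step 3.

Step 4 secures the worst-case rate. Step 5 lets the algorithm finish early on easier problems.

### 3.2. Convergence analysis

At the start of every phase,

$$g(w)\le4\tau\quad\text{for all }w\in S. \tag{6}$$

For the first phase this holds because every cut is at most $1+4\kappa\le4\lambda$ on $S$. For later phases it follows from the test in Step 3.

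The case $j=0$ of the next lemma is a packing argument of the type due to Dudley [3], in which a point is combined with a slope as in Minty's parametrisation [9]. The additional factor $2^{-j}$ is what yields the sharp rate.

**Lemma 4.** *In any phase, put $\eta=\tau/\lambda\le1$. Every $\tau$-independent subset of $A_j$ has at most*

$$a_j=32\sqrt d\,(3e)^d\,\eta^{-d/2}\,2^{-j}$$

*members.*

**Proof.** Put $\phi(w)=(w_k+\kappa\|\tilde w\|^2)/\lambda$. For $\sigma\in\Lambda$ we have $\sigma^{\mathrm T}w=w_k+\langle d\sigma',\tilde w\rangle$, where $\sigma'=(\sigma_1,\dots,\sigma_d)$. Expanding (4) shows that each scaled cut $q=c(z^0,\sigma;\cdot)/\lambda$ satisfies

$$q(w)-q(z)=\phi(w)-\phi(z)-\langle p,\tilde w-\tilde z\rangle\quad\text{for all }w,z, \tag{7}$$

with *slope* $p=(2\kappa\tilde z^0-d\sigma')/\lambda$. This slope is a convex combination of $\tilde z^0\in D$ and $-d\sigma'\in D$, so $p\in D$.

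Let $I\subseteq A_j$ be $\tau$-independent. Each $z\in I$ has a scaled cut $q_z$, with slope $p_z$, such that $q_z(z)=0$ and $q_z>\eta$ on $I\setminus\{z\}$. Define

$$V_z=\Big\{v\in\mathbb R^d:\ \phi(z)+\tfrac12\|v-\tilde z\|^2<\phi(z')+\tfrac12\|v-\tilde z'\|^2\ \text{ for all }z'\in I\setminus\{z\}\Big\}.$$

These sets are convex and pairwise disjoint. A point $\tilde z+p$ belongs to $V_z$ exactly when

$$\phi(z')-\phi(z)-\langle p,\tilde z'-\tilde z\rangle+\tfrac12\|\tilde z'-\tilde z\|^2>0\quad\text{for all }z'\in I\setminus\{z\}. \tag{8}$$

We bound the volume of $V_z\cap3D$ from below.

(a) Let $p=p_z+b$ with $\|b\|\le\sqrt\eta$. By (7), the left side of (8) is at least $q_z(z')-\|b\|^2/2>0$. Thus $V_z$ contains the ball $B_z$ with centre $\tilde z+p_z$ and $\|\cdot\|$-radius $\sqrt\eta$. By (3), $B_z\subseteq3D$ and $\operatorname{vol}B_z\ge(2\sqrt\eta)^d$.

(b) Suppose $j\ge1$, and write $r=r_{j-1}$. Since $g$ never increases, $z\in A_{j-1}$. By maximality, the list chosen in stage $j-1$ contained some $w$ with $\|\tilde w-\tilde z\|\le r$.

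By (6), some scaled cut $q_0$ made before the phase has $q_0(z)\le4\eta$. Since $w\in A_{j-1}$, it has $q_0(w)>3\eta$. Since $w$ was deleted from the list, some scaled cut $q_1$ made before stage $j$ has $q_1(w)\le\eta$. Both $q_0$ and $q_1$ exceed $3\eta$ on $A_j$.

Let $p_0,p_1$ be their slopes and put $\delta_i=q_i(z)$. Then $3\eta<\delta_0\le4\eta$ and $\delta_1>3\eta$. Subtracting the two instances of (7) gives

$$\langle p_1-p_0,\tilde w-\tilde z\rangle=q_0(w)-\delta_0-q_1(w)+\delta_1>\delta_1-2\eta>\frac{\delta_1}3\ge\frac{\max\{\delta_0,\delta_1\}}4 .$$

Hence $\|p_1-p_0\|\ge\max\{\delta_0,\delta_1\}/(4r)$. By the triangle inequality, $\|p_i-p_z\|\ge\delta_i/(8r)$ for some $i\in\{0,1\}$.

For this $i$, put $\theta=\eta/\delta_i\in(0,1)$ and $p=(1-\theta)p_z+\theta p_i\in D$. By (7), the left side of (8) is at least

$$(1-\theta)q_z(z')+\theta\big(q_i(z')-\delta_i\big)>(1-\theta)\eta+3\theta\eta-\eta>0.$$

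So $\tilde z+p\in V_z\cap3D$, and

$$\|p-p_z\|\ge\frac{\eta}{8r}=\frac{2^j\sqrt\eta}{16}.$$

(c) For $j\ge1$, take the cone with apex $\tilde z+p$ whose base is the central section of $B_z$ orthogonal to $p-p_z$. By convexity it lies in $V_z\cap3D$. Its base has Euclidean radius $\sqrt{d\eta}$, and so contains a $(d-1)$-dimensional cube of side $2\sqrt\eta$. Its Euclidean height is at least $2^j\sqrt{d\eta}/16$. (For $d=1$ the cone is a segment.) Therefore

$$\operatorname{vol}(V_z\cap3D)\ge\frac1d(2\sqrt\eta)^{d-1}\frac{2^j\sqrt{d\eta}}{16}=\frac{2^j(2\sqrt\eta)^d}{32\sqrt d}.$$

By (a), this bound also holds for $j=0$. The sets $V_z$ are disjoint and $\operatorname{vol}(3D)\le(6e)^d$, so $|I|\le a_j$. □

**Theorem 1.** *There is an absolute constant $C\ge4$ with the following property. For every problem (1), every $\kappa\ge0$ and $\varepsilon\in(0,1]$, and any answers in $\Lambda$, the algorithm stops after*

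$$T\le\min\Big\{\Big(\frac{C(1+\kappa)}\varepsilon\Big)^{(k-1)/2},\ \Big(\frac4\varepsilon\Big)^{k-1}\Big\} \tag{9}$$

*interactions. All solutions presented are efficient, and the utility of the incumbent never decreases. If the DM belongs to $U(\kappa,L)$, the returned solution has error at most $3L\varepsilon$.*

**Proof.** Consider one phase. A single point is $\tau$-independent, so $A_j$ is empty once $a_j<1$. The phase therefore has finitely many stages.

The cube $[-1,1]^d$ is covered by at most $(3/r_j)^d$ cubes of side $r_j$, each of $\|\cdot\|$-diameter $r_j$. The list of stage $j$ thus starts with

$$n_j\le3^d2^{jd}\eta^{-d/2}\le2^{jk}a_j$$

members. By Lemmas 3 and 4, Step 4 is executed at most $2a_j(1+jk)$ times in that stage. Over the whole phase this gives at most

$$2a_0\sum_{j\ge0}2^{-j}(1+jk)=128(k+1)\sqrt d\,(9e^2/\eta)^{d/2}$$

executions.

A phase begins only if $P$ is nonempty. By (6) this requires $4\tau>2\varepsilon$, that is, $\eta>\varepsilon/(2\lambda)$. Successive values of $\eta$ have ratio $3/4$, and $\sum_{m\ge0}(3/4)^{md/2}<8$. Each Step 5 follows a Step 4. Hence

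$$T\le1+2^{11}(k+1)\sqrt d\,(18e^2\lambda/\varepsilon)^{d/2}.$$

As $d\ge1$ and $\lambda\le2(1+\kappa)$, the first bound in (9) follows with an absolute $C$.

Step 1 and each Step 5 remove at least one member of $S$ from $P$. Step 4 is executed at most once more than Step 5. So $T\le2|S|\le(4/\varepsilon)^d$.

Efficiency and monotonicity hold by construction. By Lemma 1, some $w\in S$ has $u(w)\ge u^*-L\varepsilon$. At termination $g(w)\le2\varepsilon$, so (5) gives $u(z)\ge u(w)-2L\varepsilon$ for some presented $z$. The incumbent is at least as good as $z$. □

**Remark 1.** The trade-offs need only be accurate to order $\sqrt\varepsilon$. Suppose each reported $\hat\sigma\in\Lambda$ satisfies $d\sum_{i\le d}(\hat\sigma_i-\sigma_i(z))^2\le4\varepsilon$. Then

$$|(\hat\sigma-\sigma(z))^{\mathrm T}(w-z)|\le2\sqrt\varepsilon\,\|\tilde w-\tilde z\|\le\varepsilon+\|\tilde w-\tilde z\|^2.$$

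For a DM in $U(\kappa,L)$ whose comparisons are correct, running the algorithm with $\kappa+1$ therefore gives error at most $4L\varepsilon$.

### 3.3. Convergence without prior parameters

Neither $\kappa$ nor $\varepsilon$ has to be supplied. Proceed in rounds $m=1,2,\dots$, keeping the incumbent throughout. In round $m$, run the algorithm with $(\kappa,\varepsilon)=(2^i-1,4^{i-m})$ for $i=0,\dots,m$. Then present every member of the set given by Lemma 1 for $\varepsilon=2^{-m}$.

**Corollary 1.** *Let $X^t$ be the incumbent after $t$ interactions of this process. The $X^t$ are efficient, their utilities are nondecreasing, and every accumulation point maximises $u(F(X))$ globally on $\Omega$. For an absolute constant $C'$, the error of $X^t$ is at most $C'Lt^{-1/(k-1)}$. If the DM belongs to $U(\kappa,L)$ for some unknown $\kappa$, it is also at most $C'L(1+\kappa)^2t^{-2/(k-1)}$.*

**Proof.** By (9) and Lemma 1, round $m$ uses at most

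$$(C4^m)^{d/2}\Big(1+\sum_{i\ge0}2^{-id/2}\Big)\le5(C4^m)^{d/2}$$

interactions. The first $m$ rounds use at most $10(C4^m)^{d/2}\le(100C4^m)^{d/2}$. If exactly $m$ rounds are complete at time $t$, it follows that $4^{-m}\le400Ct^{-2/d}$.

The last part of round $m$ ensures an error of at most $2^{-m}L$, which is the first bound. For the second, take the least $i\ge0$ with $2^i\ge1+\kappa$. By Theorem 1 the error is at most $3L4^{i-m}\le12L(1+\kappa)^24^{-m}$. When $m=0$ or $m<i$, the estimates concerned hold because the error is at most $L$. The claim about accumulation points follows by continuity. □

## 4. Optimality of the algorithm

In this section a *procedure* knows problem (1), examines points adaptively, and returns a feasible point that it has examined.

### 4.1. The worst case

The lower bound uses the classical device of hiding a bump in the function (cf. [11]). The curvature of the frontier allows this to be done without losing concavity.

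**Theorem 2.** *There is an absolute constant $c_0>0$ and, for each $k\ge2$, a problem (1) with quadratic objectives on a box, such that the following holds for all $\kappa\ge0$, $L>0$ and $t\ge1$. Suppose a possibly randomised procedure examines at most $t$ points of $Q$, feasible or not, and observes $u$ and $\nabla u$ at each. Then its expected error is at least*

$$c_0L\min\{(1+\kappa)t^{-2/(k-1)},\ t^{-1/(k-1)}\}$$

*for some DM in $U(\kappa,L)$. The utility function of this DM is twice continuously differentiable, has positive partial derivatives, and is concave if $\kappa=0$.*

**Proof.** By scaling $u$, we may take $L=1$. Let $\Omega=[0,1/2]^d$ and

$$G(a)=\frac1{2d}\sum_ia_i-\frac{\|a\|^2}{16},\qquad f_k(X)=\frac14-G(X),\qquad f_i(X)=x_i+f_k(X)\quad(i\le d).$$

Then $Z\subseteq[0,1]^k$, and $\tilde z=X$ when $z=F(X)$. The function $u_0(w)=w_k+G(\tilde w)$ equals $1/4$ on $Z$. Put

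$$r=\frac{t^{-1/d}}{32e},\qquad\gamma=\min\Big\{\Big(\kappa+\frac1{16}\Big)\frac{r^2}3,\ \frac r{24}\Big\}.$$

Choose a maximal family $Y^1,\dots,Y^J\in\Omega$ whose pairwise differences lie outside $4rD$. The sets $Y^j+4rD$ cover $\Omega$, so (3) gives $J\ge(16er)^{-d}\ge2t$. The closed sets $Y^j+2rD$ are pairwise disjoint. Define

$$\rho(a)=\frac1d\sum_i\Big(\sqrt{1+a_i^2/r^2}-1\Big),\qquad\beta_j(a)=\gamma\max\{0,1-\rho(a-Y^j)\}^3,$$

and let $u_j(w)=u_0(w)+\beta_j(\tilde w)$. Since $\rho(a)\ge\sum_i|a_i|/(dr)-1$, the function $\beta_j$ vanishes outside $Y^j+2rD$. The maximum of $u_j$ on $Z$ is $1/4+\gamma$.

We check that $u_j$ is admissible. On $[-2,2]^d$ the partial derivatives of $G$ lie in $[1/(4d),3/(4d)]$. Those of $\beta_j$ have modulus at most $3\gamma/(dr)\le1/(8d)$. So on $Q$,

$$\frac{\partial u_j}{\partial w_i}\in\Big[\frac1{8d},\frac7{8d}\Big]\quad(i\le d),\qquad\frac{\partial u_j}{\partial w_k}=1-\sum_{i\le d}\frac{\partial u_j}{\partial w_i}\ge\frac18.$$

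Thus $u_j$ is increasing and $1$-Lipschitz, and $\sigma=\nabla u_j$.

The function $\rho$ is nonnegative and convex, and its derivative along a vector $v$ has modulus at most $\|v\|/r$. The second derivative of $G+\beta_j$ along $v$ is therefore at most

$$\Big(\frac{6\gamma}{r^2}-\frac18\Big)\|v\|^2\le2\kappa\|v\|^2.$$

Taylor's theorem gives $u_j(w)-u_j(z)\le c(z,\sigma(z);w)$, which implies (5). For $\kappa=0$ the function $u_j$ is concave. The same statements hold for $u_0$.

Fix the random choices of the procedure and run it on $u_0$. For at least $J-t\ge J/2$ indices $j$, no examined point $w$ has $\tilde w\in Y^j+2rD$. For each such $j$ the run on $u_j$ is identical and has error $\gamma$. Averaging over $j$ and the random choices shows that some $u_j$ has expected error at least $\gamma/2$. □

**Corollary 2.** *The least error that $t$ interactions can guarantee over all problems (1) with $k$ objectives and all DMs in $U(\kappa,L)$ lies between two absolute positive multiples of $L\min\{(1+\kappa)t^{-2/(k-1)},t^{-1/(k-1)}\}$.*

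**Proof.** Apply Theorem 1 with $\varepsilon=\min\{C(1+\kappa)t^{-2/d},4t^{-1/d}\}$. If this exceeds one, any efficient solution will do. The lower bound is Theorem 2, since values and gradients determine the DM's answers. □

### 4.2. Individual problems

Many frontiers are easier than that of Theorem 2. For a fixed problem (1), let $N(\varepsilon)$ be the least number of interactions with which a deterministic procedure, designed for that problem, guarantees error at most $\varepsilon$ for every DM in $U(0,1)$. Lemma 1 shows that $N(\varepsilon)$ is finite.

The algorithm comes within a factor of order $k\ln(2/\varepsilon)$ of this number, at the price of error $3\varepsilon$ in place of $\varepsilon$. The proof adapts the comparison between halving strategies and certificates used in exact learning [5].

**Theorem 3.** *Let $\kappa=0$ and $0<\varepsilon\le1$. The algorithm stops after at most*

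$$2+2h\big(1+(k-1)\ln(2/\varepsilon)\big)$$

*interactions, where one may take*

*(i) $h=N(\varepsilon)$, for any problem (1);*

*(ii) $h=M(k+1)$, if $\Omega$ is a union of $M$ convex sets on each of which all the $f_i$ are concave.*

**Proof.** It suffices to show that a $(P,2\varepsilon)$-centre always has depth at least $|P|/h$. Lemma 3(ii) then bounds the number of executions of Step 5 by $h(1+\ln|S|)$, and Step 4 is executed at most once more.

(i) Suppose not. Then each $z\in S$ has a vector $\sigma_z\in\Lambda$ such that fewer than $|P|/h$ members $w$ of $P$ satisfy $\sigma_z^{\mathrm T}(w-z)\le2\varepsilon$. Consider a DM with

$$u(v)=\min_{z\in S}\sigma_z^{\mathrm T}(v-z),$$

who reports the vector $\sigma_z$ of a term attaining the minimum. This DM belongs to $U(0,1)$ by Lemma 2(i), and $u\le\varepsilon$ on $Z$ by Lemma 1.

Run a procedure attaining $N(\varepsilon)$ with this DM. At most $h$ terms are reported. Let $u'$ be their minimum. At every examined point $u'=u$, and the reported term still attains the minimum. So a DM in $U(0,1)$ with utility $u'$ can give the same answers, and the returned solution has $u'\le\varepsilon$. However, fewer than $|P|$ members of $P$ have $u'\le2\varepsilon$. Thus $\max_Zu'>2\varepsilon$ and the error exceeds $\varepsilon$, a contradiction.

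(ii) The set $Z-\mathbb R^k_+$ is a union of $M$ convex sets. One of them contains a subset $P'\subseteq P$ with $|P'|\ge|P|/M$. By the centerpoint theorem [13], there is a point $v$ in the convex hull of $P'$ such that every closed half-space containing $v$ contains at least $|P'|/(k+1)$ members of $P'$.

Since $v\in Z-\mathbb R^k_+$, Lemma 1 provides $z\in S$ with $v\le z+\varepsilon\mathbf 1$. For every $\sigma\in\Lambda$, the half-space $\{w:\sigma^{\mathrm T}(w-z)\le2\varepsilon\}$ contains $v$. So $z$ has depth at least $|P|/h$. □

## 5. Illustrative examples

### 5.1. A convex problem

This example shows that [15, Corollary 3] does not hold as stated. In unscaled objectives, let $F(X)=X$ on the disc $(x_1+1)^2+(x_2+1)^2\le5$, and let

$$u=2(f_1+f_2)-H\Big(\sqrt{f_1^2+f_2^2}\Big),\qquad H(s)=\begin{cases}s^2+1/4,&s\le1/2,\\ s,&s\ge1/2.\end{cases}$$

The function $u$ is concave and continuously differentiable, with partial derivatives at least one.

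At the efficient solution $(0,1)$, the normal vector is proportional to $(1,2)$ and $\nabla u=(2,1)$. The solution is not stationary, and the projected gradient has direction $(2,-1)$. The line search [15, Eq. (27)] has its unique maximum at $(2,0)$, where $\nabla u=(1,2)$. The local region is therefore $f_1\ge0$, $f_2\ge0$.

Maximising $2f_1+f_2$ in this region gives $(1,0)$. Both points have utility $1$, so the step is accepted. By symmetry the next step returns to $(0,1)$, and the iteration cycles for ever. After scaling the objectives, Theorems 1 and 3(ii) give error at most $3L\varepsilon$ on this problem in $O(\ln(2/\varepsilon))$ interactions.

### 5.2. A nonconvex problem

Let $f_1=x^2$ and $f_2=(1-x)^2$ on $[0,1]$, and let $u=f_1+f_2-(f_1-f_2)^2/8$. Every solution is efficient. With $s=2x-1$, its utility is $1/2+3s^2/8$. The projected gradient vanishes at $s=0$, which is the worst solution.

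For $\kappa=0$, the cut made at $s$ has value $(s'-s)(2s'+s)/8$ at $s'$. The cut at $s=0$ removes from $P$ only the solutions with $|s'|\le\sqrt{8\varepsilon}$, so for small $\varepsilon$ the search continues. The cuts at $s=1$ and $s=-1$ are nonpositive on $[-1/2,1]$ and $[-1,1/2]$ respectively. Together they certify that an end point is globally optimal.

## 6. Concluding remarks

Marginal rates of substitution and comparisons at efficient solutions suffice for global convergence on any compact problem with continuous objectives and an increasing Lipschitz utility function. No constraint qualification or normal vector of the frontier is required. For quasiconcave utility functions, the worst-case error after $t$ interactions has exact order $Lt^{-2/(k-1)}$, uniformly in $k$. Up to a constant factor in the accuracy, the number of interactions is the square root of that needed for enumeration. Theorem 2 shows that its exponential growth with $k$ cannot be avoided in general.

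The optimality established here concerns the effort of the DM. The computer solves up to $(2/\varepsilon)^{k-1}$ auxiliary problems globally and must also find the centres, and no claim is made that this work is minimal.

## References

[1] A. Basu, T. Oertel, Centerpoints: A link between optimization and convex geometry, SIAM Journal on Optimization 27 (2017) 866–889; arXiv:1511.08609.

[2] L. Breiman, A. Cutler, A deterministic algorithm for global optimization, Mathematical Programming 58 (1993) 179–199.

[3] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, Journal of Approximation Theory 10 (1974) 227–236.

[4] A.M. Geoffrion, J.S. Dyer, A. Feinberg, An interactive approach for multi-criterion optimization, with an application to the operation of an academic department, Management Science 19 (1972) 357–368.

[5] T. Hegedűs, Generalized teaching dimensions and the query complexity of learning, in: Proceedings of the Eighth Annual Conference on Computational Learning Theory, 1995, pp. 108–117.

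[6] P. Korhonen, J. Wallenius, S. Zionts, Solving the discrete multiple criteria problem using convex cones, Management Science 30 (1984) 1336–1345.

[7] G.V. Loganathan, H.D. Sherali, A convergent interactive cutting-plane algorithm for multiobjective optimization, Operations Research 35 (1987) 365–377.

[8] M. Luque, J.B. Yang, B.Y.H. Wong, PROJECT method for multiobjective optimization based on gradient projection and reference points, IEEE Transactions on Systems, Man, and Cybernetics, Part A 39 (2009) 864–879.

[9] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal 29 (1962) 341–346.

[10] K. Musselman, J. Talavage, A tradeoff cut approach to multiple objective optimization, Operations Research 28 (1980) 1424–1435.

[11] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[12] C.H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, in: Proceedings of the 41st Annual Symposium on Foundations of Computer Science, 2000, pp. 86–92.

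[13] R. Rado, A theorem on general measure, Journal of the London Mathematical Society 21 (1946) 291–300.

[14] K. Scheinberg, Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867, 2026.

[15] J.B. Yang, Gradient projection and local region search for multiobjective optimisation, European Journal of Operational Research 112 (1999) 432–459.

[16] J.B. Yang, D. Li, Normal vector identification and interactive tradeoff analysis using minimax formulation in multiobjective optimization, IEEE Transactions on Systems, Man, and Cybernetics, Part A 32 (2002) 305–319.
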